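\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\valid}{\mathrm{valid}}

\title{A Short Proof of the Consistency of Cross Validation\\ for GMM Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models estimated by the generalized method of moments (GMM) can be compared by cross-validation (CV). Komiyama and Shimao (2018) showed that, for stationary ergodic data, CV prefers a correct model to a globally misspecified one with probability tending to one. Their proof imports three results from the asymptotic theory of GMM. We give a one-page proof that imports none of them and starts from the scalar ergodic theorem. If the wrong model kept winning, the training inequality and the validation inequality would contradict each other at a limit point of the estimates. Neither estimator has to converge, so the identification and rank conditions can be dropped.
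\end{abstract}

\section{INTRODUCTION}

The conclusions of a structural analysis depend on the model behind them, and economic theory often supplies more than one candidate. When the candidates are given by moment conditions and estimated by GMM (Hansen, 1982), the data can help to decide among them. Smith (1992) and Rivers and Vuong (2002) developed tests between non-nested models, and Andrews (1999) developed penalized selection criteria. These methods estimate and assess a model on the same observations.

Cross-validation separates the two tasks. Yang (2007) studied its consistency for comparing regression procedures. Komiyama and Shimao (2018, Theorem 1) established consistency for GMM, and theirs is the only proof of that theorem we know. It rests on three lemmas quoted from Hall (2005): consistency of the estimator in the correct model, a limit theorem for the misspecified model, and uniform convergence of the GMM criterion. It also uses the assumption that the misspecified estimator has a probability limit. With these tools it computes the limit of each validation score and compares the two.

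In this paper we compare the scores without finding the limits of the estimators. A wrong selection produces two inequalities on some split. On the training data, the estimate of the correct model fits at least as well as the true parameter. On the validation data, the estimate of the wrong model fits at least as well as that of the correct model. Along a subsequence on which the estimates converge, the distinction between training and validation data disappears, and the two inequalities can be chained. The wrong model then fits the population as well as the true parameter does, which is impossible.

The tools are classical. Bounding an integrand by its supremum over a small ball goes back to Wald (1949), and arguing at a limit point of the estimates is familiar from Jennrich (1969). Our only lemma is an elementary case, adapted to folds, of the laws of large numbers for integrands in Hess (1996), Korf and Wets (2001) and Choirat, Hess and Seri (2003). We prove it in full. Our contribution is the observation that this lemma and the two inequalities give the whole theorem.

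Section 2 describes the procedure and proves its consistency. Section 3 gives two examples on the scope of the result, which the proof does not use. Section 4 concludes.

\section{GMM MODEL SELECTION BY CROSS-VALIDATION}

\subsection{Setup}

We observe $v_1,\dots,v_T$ from a process with values in $\mathbf{V}\subset\mathbb{R}^d$. Model $i\in\{1,2\}$ consists of a nonempty parameter set $\Theta^{(i)}\subset\mathbb{R}^{p_i}$ and a moment function $f^{(i)}:\mathbf{V}\times\Theta^{(i)}\to\mathbb{R}^{q_i}$, measurable in its first argument. Given a weight matrix $W^{(i)}$, its population moment and criterion are
\[
g_0^{(i)}(\theta)=\E[f^{(i)}(v_1,\theta)],\qquad
Q_0^{(i)}(\theta)=g_0^{(i)}(\theta)'\,W^{(i)}g_0^{(i)}(\theta).
\]
The model is \emph{correct} if $g_0^{(i)}$ vanishes at some point of $\Theta^{(i)}$, and \emph{globally misspecified} if it vanishes nowhere.

\subsection{Cross-validation}

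Fix integers $1\le k<r$ and let $T\ge r$. Fold $j\in\{1,\dots,r\}$ consists of the indices $t$ with $\lfloor T(j-1)/r\rfloor<t\le\lfloor Tj/r\rfloor$. For nonempty $J\subset\{1,\dots,r\}$, let $\N_J$ be the union of the folds in $J$, and put
\[
A_Jh=\frac{1}{|\N_J|}\sum_{t\in\N_J}h(v_t),\qquad
g_J^{(i)}(\theta)=A_Jf^{(i)}(\cdot,\theta).
\]
The dependence of sample quantities on $T$ is suppressed.

A \emph{split} is a set $S$ of $r-k$ training folds. Its complement $S^c$ is used for validation. With a possibly random weight matrix $W_S^{(i)}$, the two criteria are
\begin{align*}
Q_S^{(i)}(\theta)&=g_S^{(i)}(\theta)'\,W_S^{(i)}g_S^{(i)}(\theta),\\
Q_{S,\valid}^{(i)}(\theta)&=g_{S^c}^{(i)}(\theta)'\,W_S^{(i)}g_{S^c}^{(i)}(\theta).
\end{align*}
Let $\hat\theta_S^{(i)}$ be any measurable minimizer of $Q_S^{(i)}$ over $\Theta^{(i)}$. The $(k,r)$-CV rule chooses the model with the smaller score
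\[
Q_{\valid}^{(i)}=\binom{r}{k}^{-1}\sum_{|S|=r-k}Q_{S,\valid}^{(i)}(\hat\theta_S^{(i)}).
\]

\subsection{Consistency of CV}

\begin{definition}
The rule is consistent if $P(Q_{\valid}^{(1)}<Q_{\valid}^{(2)})\to1$ as $T\to\infty$ whenever model 1 is correct and model 2 is globally misspecified.
\end{definition}

\begin{assumption}[stationarity and ergodicity]\label{a:erg}
The process $\{v_t\}$ is strictly stationary and ergodic.
\end{assumption}

\begin{assumption}[regularity]\label{a:reg}
For $i=1,2$, the set $\Theta^{(i)}$ is compact, $f^{(i)}(v,\cdot)$ is continuous for every $v$, and $\E[\sup_{\theta}\|f^{(i)}(v_1,\theta)\|]<\infty$.
\end{assumption}

\begin{assumption}[weights]\label{a:w}
For $i=1,2$ and each split $S$, the matrix $W_S^{(i)}$ converges in probability to the constant positive definite matrix $W^{(i)}$.
\end{assumption}

These are the conditions of Komiyama and Shimao, read with the usual GMM conventions on which their lemmas rely: the envelope bounds the norm of the moment vector, and the training weights have a positive definite limit. They also assume a unique true parameter, probability limits for the estimators, and a rank condition on the Jacobians. We omit all three, so the following statement contains their Theorem 1.

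\begin{theorem}\label{thm}
Under Assumptions \ref{a:erg}--\ref{a:w}, the $(k,r)$-CV rule is consistent.
\end{theorem}

\subsection*{Proof of Theorem \ref{thm}}

Beyond elementary measure theory, we use only the ergodic theorem of Birkhoff (1931). It states that, under Assumption \ref{a:erg}, every measurable real function $h$ with $\E|h(v_1)|<\infty$ satisfies $\sum_{t\le n}h(v_t)=n\E[h(v_1)]+o(n)$ almost surely. The sum over a fold is a difference of two such sums, and $|\N_J|/T\to|J|/r>0$. Hence, for each nonempty $J$,
\begin{equation}\label{eq:erg}
A_Jh\to\E[h(v_1)]\quad\text{almost surely.}
\end{equation}

\begin{lemma}[moments along convergent sequences]\label{lem}
Outside a single null set, the following holds for each $i$ and each nonempty $J$. Whenever $\theta_T\to\theta$ in $\Theta^{(i)}$ along a subsequence of sample sizes, $g_J^{(i)}(\theta_T)\to g_0^{(i)}(\theta)$ along that subsequence.
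\end{lemma}

\begin{proof}
Let $\varphi$ be a coordinate of $f^{(i)}$ or of $-f^{(i)}$. For each open ball $B$ with rational center and radius that meets $\Theta^{(i)}$, put
\[
\varphi_B(v)=\sup_{\eta\in B\cap\Theta^{(i)}}\varphi(v,\eta).
\]
By Assumption \ref{a:reg}, this function is measurable (a countable dense set of $\eta$ suffices) and integrable. There are countably many choices of $(i,J,\varphi,B)$, so outside one null set \eqref{eq:erg} holds for every $\varphi_B$ and every $J$.

If $\theta_T\to\theta\in B$, then eventually $\theta_T\in B$, and so
\[
\limsup A_J\varphi(\cdot,\theta_T)\le\lim A_J\varphi_B=\E[\varphi_B(v_1)].
\]
As $B$ shrinks to $\theta$, the right side tends to $\E[\varphi(v_1,\theta)]$ by continuity and dominated convergence. The resulting bounds for $\varphi$ and $-\varphi$ give the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Choose $\theta_0$ with $g_0^{(1)}(\theta_0)=0$. There are finitely many splits, so it suffices to show, for each $S$, that the event
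\begin{equation}\label{eq:valid}
Q_{S,\valid}^{(2)}(\hat\theta_S^{(2)})\le Q_{S,\valid}^{(1)}(\hat\theta_S^{(1)})
\end{equation}
has probability tending to zero. By the definition of the estimator, we always have
\begin{equation}\label{eq:train}
Q_S^{(1)}(\hat\theta_S^{(1)})\le Q_S^{(1)}(\theta_0).
\end{equation}

Suppose that \eqref{eq:valid} has probability at least $\epsilon>0$ along a subsequence. By Assumption \ref{a:w}, we may thin it so that both weight matrices converge almost surely. With probability at least $\epsilon$, \eqref{eq:valid} occurs infinitely often along this subsequence. We can therefore fix an outcome at which this happens, the weights converge, and the conclusion of Lemma \ref{lem} holds.

Keep only the sample sizes at which \eqref{eq:valid} occurs. By compactness, $(\hat\theta_S^{(1)},\hat\theta_S^{(2)})$ converges along a further subsequence to some $(a,b)\in\Theta^{(1)}\times\Theta^{(2)}$. By Lemma \ref{lem} and the continuity of $(g,W)\mapsto g'Wg$, we may pass to the limit in \eqref{eq:valid} and \eqref{eq:train}:
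\begin{equation}\label{eq:chain}
Q_0^{(2)}(b)\le Q_0^{(1)}(a)\le Q_0^{(1)}(\theta_0).
\end{equation}
The right side is zero. The left side is positive, because $g_0^{(2)}(b)\ne0$ and $W^{(2)}$ is positive definite. This contradiction proves the theorem.
\end{proof}

\begin{remark}[what is saved]
The points $a$ and $b$ may depend on the outcome and are never identified. This removes the first two lemmas of Komiyama and Shimao altogether. Lemma \ref{lem} replaces the third. On a compact set it is a sequential form of the uniform law of large numbers, but we never have to convert it into the uniform form. The proof thus needs no finite covering, no uniform estimate for the quadratic criteria, and no lower bound on $\inf Q_0^{(2)}$.
\end{remark}

\begin{remark}[two misspecified models]
The derivation of \eqref{eq:chain} is valid for any $\theta_0\in\Theta^{(1)}$. Hence CV selects model 1 with probability tending to one whenever $\inf Q_0^{(1)}<\inf Q_0^{(2)}$, even if neither model is correct. The optimality of $\hat\theta_S^{(2)}$ was not used either, so the rival may be fitted by any estimator with values in $\Theta^{(2)}$.
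\end{remark}

\section{TWO EXAMPLES}

In both examples all weights equal one, and model 2 has $f^{(2)}(v,\theta)=\theta+2$ on $[-1,1]$. It is globally misspecified, and its score is always $1$.

\subsection{An Estimator That Does Not Converge}

Let $v_t=(x_t,y_t)$ be i.i.d.\ standard normal vectors, and let $f^{(1)}(v_t,\theta)=x_t+\theta y_t$ on $\Theta^{(1)}=\{-1,1\}$. Model 1 is correct. In terms of the training means, its estimator is $-\operatorname{sign}(\bar x\bar y)$, which takes each of its two values with probability $1/2$ for every $T$. No argument based on convergence to a true parameter applies here, but Theorem \ref{thm} does.

\subsection{A Growing Number of Folds}

Komiyama and Shimao take $k$ and $r$ to be given integers, as we do, although two of their lemmas are phrased for $T/r\to\infty$. That condition alone would not suffice for the theorem if $r$ could grow.

Let $v_t$ be i.i.d.\ with characteristic function $\exp(-|u|^{3/2})$. This stable law has mean zero, and $x^{3/2}P(|v_1|>x)$ tends to a positive constant as $x\to\infty$ (Samorodnitsky and Taqqu, 1994, Section 1.2). The model $f^{(1)}(v,\theta)=v-\theta$ on $[-1,1]$ is correct, and Assumptions \ref{a:erg}--\ref{a:w} hold.

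Take $T=m^4$, $r=m^3$ and $k=1$. The fold means are independent and distributed as $m^{-1/3}v_1$. If one of them exceeds $2m^{3/2}\ge1+\sqrt r$ in absolute value, that fold alone makes $Q_{\valid}^{(1)}>1$. For some $c>0$ and all large $m$, each fold does so with probability
\[
P(|v_1|>2m^{11/6})\ge cm^{-11/4}.
\]
The correct model is therefore chosen with probability at most $\exp(-cm^{1/4})$, which tends to zero although $T/r\to\infty$.

\section{CONCLUSION}

The consistency of CV for GMM follows from the scalar ergodic theorem, compactness, and the two inequalities that describe a wrong selection. The argument requires no limit theory for the estimators. It therefore also covers models whose parameters are not identified, and comparisons in which both candidates are misspecified.

\end{document}
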